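\documentclass[10pt,twoside,twocolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FS}{{\mathfrak S}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\integers}{{\mathbb Z}}
\begin{document}

\title{Encoding Integer Vectors in Permutations: Distortion and Update Cost
for Rank Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codes for rank modulation are often built by identifying a permutation of
$n$ elements with its inversion vector. This identification distorts the
Kendall tau distance by a factor of order $n$. We show that so does every
other bijection between the same two sets. We then consider the number of
adjacent transpositions needed, in the worst case, to change one stored
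integer by one. If $n$ integers from an alphabet of size $L$ are stored in a
permutation of $n$ elements, where $2\le L\le cn$ and $c$ is a small
constant, the least possible number is of exact order $L/\log L$. The lower
bounds are derived from the Borsuk--Ulam theorem.
\end{abstract}

{\bfseries\itshape Index terms}---{\small\bf Borsuk--Ulam theorem, distortion,
Gray code, inversion vector, Kendall tau distance, rank modulation.}

\section{Introduction}
A standard way of working with permutations is to give them integer
coordinates. The best known coordinates are the entries of the inversion
vector, or Lehmer code, which identifies the symmetric group $\FS_n$ with
the box
$$
G_n=\{0,1\}\times\{0,1,2\}\times\dots\times\{0,\dots,n-1\}.
$$

In the rank modulation scheme for flash memories \cite{JMSB}, a permutation
$\sigma\in\FS_n$ describes $n$ cells, $\sigma(a)$ being the rank of the
charge of cell $a$. The {\em Kendall tau distance} $d_\tau(\sigma,\pi)$
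counts the pairs of cells that $\sigma$ and $\pi$ order differently. It is
also the least number of exchanges of adjacent ranks that turn $\sigma$ into
$\pi$. We write $X_n=(\FS_n,d_\tau)$.

The Kendall distance is never smaller than the $\ell_1$ distance between
inversion vectors. Jiang et al.\ \cite{JSB}, Barg and Mazumdar \cite{BM}, and
Mazumdar et al.\ \cite{MBZ} used this fact to carry error-correcting codes from
$G_n$ to $X_n$. It is noted in \cite{BM} that the correspondence preserves
weights but not distances. Wang et al.\ \cite{WMW} showed that the two
distances are comparable for typical pairs and differ by a factor of order
$n$ in the worst case.

Is this loss a defect of the inversion vector, or is it forced by the two
spaces? The simplest invariants do not tell: $X_n$ and $G_n$ have the same
size, the same diameter, and the same weight distribution. Related problems
give some reason to expect a better bijection. For instance, $G_n$ can be
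mapped onto $\FS_n$ so that neighboring vectors differ by at most three star
transpositions \cite{RWY}, and the Boolean cube admits a bijection of bounded
distortion onto a Hamming ball of the same size \cite{BCS}.

One half of the question has a direct meaning for storage. Suppose that the
cells hold $k$ counters. How many exchanges of adjacent ranks are needed to
change one counter by one? For $k=1$ a single exchange suffices, even if
all $n!$ states are used, by the Steinhaus--Johnson--Trotter Gray code
\cite{Sav}. For larger $k$ we are asking for a multidimensional Gray code or,
in the language of networks, for an embedding of a mesh in the bubble-sort
graph with small dilation. Update costs of binary codes were studied in
\cite{MCW}. For the Kendall space we are not aware of earlier work that
optimizes either quantity over all encodings of a high-dimensional box.

\vspace*{1mm}{\em Our results.}
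We prove that every bijection between $G_n$ and $X_n$ has distortion at least
$n/500$. Thus the inversion vector is optimal up to a constant factor. For
$k\le n/2$ integers from an alphabet of size $2\le L\le n/2$, the least
distortion of an encoding in $X_n$ is $\Theta(1+k^2L/n^2)$.

For the update cost the answer is different. If $n$ cells hold $n$ counters
with $L$ values each, $2\le L\le cn$ for a small constant $c$, then the optimal
worst-case cost is $\Theta(L/\log L)$. In particular, a redundancy of $O(1)$
bits per cell makes it possible to beat the inversion vector by a factor
of order $\log n$, and by no more. We also find the capacity under a
constraint on the update cost. With $n^{\kappa}$ counters of equal range,
$0\le\kappa\le1$, and cost $n^\beta$, $\beta>0$, the largest rate tends to
$\min\{1,1-\kappa+\beta\}$.

All the lower bounds come from one observation. Divide the ranks into a
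few intervals. Since ranks are distinct, only a few cells can be close to a
dividing point at any one time. A map of small cost from a box to $X_n$ must
therefore lose dimension at large scale, and the Borsuk--Ulam theorem
gives two distant vectors with close images. This use of topology is in the
spirit of the width and waist inequalities of metric geometry \cite{Gro}.

Section II fixes notation and describes the elementary encoders. Section III
states the main theorems, proves the lower bounds, and settles the distortion
problem. Section IV constructs encoders of low update cost.

\section{Encoders for the Kendall metric space}
Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the $\ell_1$
norm. Implied constants are absolute. A {\em box} of dimension $k$ with sides
$L_1,\dots,L_k$ is the set $Q=\prod_i\{0,\dots,L_i-1\}$. If all the sides
equal $L$, we write $Q_L^k$. A {\em step} changes one coordinate by one.

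\begin{definition}
The {\em cost} $B(h)$ of a map $h:Q\to\FS_n$ is the largest value of
$d_\tau(h(x),h(y))$ over all $x,y$ with $\|x-y\|=1$. An injective map is called an
{\em encoder}, and its {\em distortion} is
$$
\Delta(h)=B(h)\max_{x\ne y}\frac{\|x-y\|}{d_\tau(h(x),h(y))}.
$$
The least cost and the least distortion of an encoder $Q\to\FS_n$ are denoted
by $B_n(Q)$ and $\Delta_n(Q)$.
\end{definition}

By the triangle inequality $B(h)$ is the Lipschitz constant of $h$, so
$\Delta(h)$ is the usual bi-Lipschitz distortion. Both are at least 1 for an
encoder of a box with more than one point.

We regard permutations as vectors of ranks in $\reals^n$. The
Diaconis--Graham inequality \cite{DG} then reads
\begin{equation}\label{eq:DG}
d_\tau(\sigma,\pi)\le\|\sigma-\pi\|\le2d_\tau(\sigma,\pi).
\end{equation}
Exchanging the cells of ranks $r<r'$ moves a permutation by the distance
$2(r'-r)-1$.

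The inversion vector $x_\sigma\in G_n$ has entries
$x_\sigma(i)=|\{a\le i:\sigma(a)>\sigma(i+1)\}|$, $1\le i<n$. It says where cell
$i+1$ is inserted among the first $i$ cells. An exchange of adjacent ranks
changes $x_\sigma$ by a step. Conversely, a step in coordinate $i$ exchanges
cell $i+1$ with one of its neighbors among the first $i+1$ cells, and leaves
all the other ranks unchanged. Hence\footnote{In \cite[Thm.~2]{WMW} the factor is given
as $n-1$. The constant needs this correction: the rank vectors
$(1,n,2,\dots,n-1)$ and $(n,1,2,\dots,n-1)$ are at distance $2n-3$, and their
inversion vectors differ by a step.}
\begin{equation}\label{eq:lehmer}
\|x_\sigma-x_\pi\|\le d_\tau(\sigma,\pi)\le(2n-3)\|x_\sigma-x_\pi\|.
\end{equation}
All balls of radius $\rho$ in $X_n$ have the same size $V(\rho)$, and the
distance from $\sigma$ to the identity is $\|x_\sigma\|$. Therefore
\begin{equation}\label{eq:vol}
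V(\rho)\le\binom{n+\lfloor\rho\rfloor}{n}\le\big(e(1+\rho/n)\big)^n .
\end{equation}

We will use three simple devices.

{\em Blocks.} Several encoders can be placed side by side, on disjoint sets of
cells that occupy disjoint intervals of ranks. Their Kendall distances then
add. Unused cells are kept at the top in a fixed order.

{\em Merging.} A box with sides $L_1,\dots,L_r$ has a Hamiltonian path. Thus
$r$ coordinates can be driven by a single coordinate of side $L_1\cdots L_r$,
bijectively and with steps going to steps.

{\em Marker blocks.} Keep $M$ cells, the {\em markers}, in a fixed order. They
define gaps $0,\dots,M$. Encode $u\in\{0,\dots,M\}^r$ by $r$ further cells,
the {\em movers}, putting mover $i$ in gap $u_i$ and ordering the movers within a
gap by index. Pairs consisting of a mover and a marker show that the images of
$u,u'$ are at distance at least $\|u-u'\|$. The cost of a step is at most the
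number of movers in the two gaps involved.

\section{Bounds on distortion and update cost}
The main results of the paper are the following two theorems. The first is
proved in Sections \ref{sec:BU} and \ref{sec:dist}. The lower bound of the
second is proved in Section \ref{sec:cost}, and its upper bound in Section
\ref{sec:constr}.

\begin{theorem}\label{thm:dist}
(a) For all $n\ge2$,
$$
n/500\le\Delta_n(G_n)\le 2n-3 .
$$
(b) If $1\le k\le n/2$ and $2\le L\le n/2$, then
$$
\Delta_n(Q_L^k)=\Theta\big(1+k^2L/n^2\big).
$$
\end{theorem}

\begin{theorem}\label{thm:cost}
There are constants $c,C>0$ with the following property. Let $1\le k\le n$,
$L\ge2$, and suppose that $S=L^{k/n}$ is at most $cn$. Then
$$
\frac{S}{1200\log L}\le B_n(Q_L^k)\le C\Big(\frac S{\log L}+\log^3(2S)\Big).
$$
In particular, $B_n(Q_L^n)=\Theta(L/\log L)$ for $2\le L\le cn$.
\end{theorem}

{\em Remark.} The number of bits stored per cell is $\log S$. An encoder
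exists only if $S\le(n!)^{1/n}\sim n/e$, so the condition $S\le cn$ gives up
a constant number of bits per cell.

\subsection{An antipodal lemma}\label{sec:BU}
We use the following form of the Borsuk--Ulam theorem \cite[Sect.~5.3]{Mat}.
If $Z$ is an $(m-1)$-connected space with a continuous involution
$z\mapsto\bar z$, then every continuous map $F:Z\to\reals^m$ satisfies
$F(z)=F(\bar z)$ for some $z$.

\begin{lemma}\label{lem:BU}
Let $Q=\prod_{i=1}^k\{0,\dots,\ell_i\}$, $\ell_i\ge0$, and write
$\bar x=(\ell_i-x_i)_i$. Let $h:Q\to\FS_n$ have cost at most $B$, where $B\ge1$,
and let $1\le m\le\min\{k-1,n\}$. Then there is a point $x\in Q$ such that
$x_i\in\{0,\ell_i\}$ for all but at most $m$ indices $i$, and
$$
d_\tau(h(x),h(\bar x))\le35Bn^2/m .
$$
\end{lemma}
\begin{IEEEproof}
We first extend $h$ to the real box $\prod_i[0,\ell_i]$. Round the coordinates
of a point $\xi$ independently to adjacent integers so that the resulting random
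vector $X$ has mean $\xi$, and put $H(\xi)={\mathbb E}\,h(X)\in[1,n]^n$. The map
$H$ is continuous. Call $\xi$ {\em admissible} if it has at most $m$ noninteger
coordinates. If $\xi$ is admissible and $x$ is a nearest integer point, then
${\mathbb E}\|X-x\|\le m/2$, and (\ref{eq:DG}) gives
\begin{equation}\label{eq:near}
\|H(\xi)-h(x)\|\le Bm .
\end{equation}

Next we quantize the ranks. Put $s=\lceil32Bn/m\rceil$ and
$q=\lceil n/s\rceil-1$, so that $q<m/(32B)$. For $1\le j\le q$ let
$t_j=js+\frac12$ and $W_j=[t_j-\frac14,t_j+\frac14]$. Let $\psi$ be the
continuous function on $[1,n]$ that vanishes at 1, increases linearly by 1 across
each $W_j$, and is locally constant elsewhere. It is integer-valued outside the
$W_j$, and its level sets have diameter less than $s$. Define
$\Psi(\xi)=(\psi(H_a(\xi)))_{a\in[n]}$.

We claim that for admissible $\xi$, fewer than $m/2$ coordinates of $\Psi(\xi)$
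are noninteger. Let $\sigma=h(x)$ with $x$ as in (\ref{eq:near}), and let $r_j$ be
the number of cells $a$ with $H_a(\xi)\in W_j$. For such a cell
$$
|\sigma(a)-H_a(\xi)|\ge|\sigma(a)-t_j|-\tfrac14\ge\tfrac12|\sigma(a)-t_j| .
$$
The distances from $r$ distinct integers to a half-integer sum to at least
$r^2/4$. Thus (\ref{eq:near}) implies $\sum_jr_j^2\le8Bm$. By the
Cauchy--Schwarz inequality, $\sum_jr_j\le\sqrt{8Bmq}<m/2$, as claimed.

Every vector in $\reals^n$ with fewer than $m$ noninteger coordinates lies in
the span of $m-1$ standard basis vectors and one integer vector. There are
countably many such subspaces, each of dimension at most $m$. Almost every linear map
$\Lambda:\reals^n\to\reals^m$ is injective on all of them; fix one.

Let $Z$ be the union of the $m$-dimensional faces of $[0,1]^k$, with the
involution $\bar z=(1-z_i)_i$. As the $m$-skeleton of a contractible complex,
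$Z$ is $(m-1)$-connected. For $z\in Z$ the point $\xi=(\ell_iz_i)_i$ is
admissible. The Borsuk--Ulam theorem provides $z\in Z$ such that
$$
\Lambda\big(\Psi(\xi)-\Psi(\bar\xi)\big)=0 .
$$
The vector $\Psi(\xi)-\Psi(\bar\xi)$ has fewer than $m$ noninteger coordinates,
so it is zero. Hence $|H_a(\xi)-H_a(\bar\xi)|<s$ for every $a$.

Let $x$ be an integer point nearest to $\xi$. Then $x_i\in\{0,\ell_i\}$ whenever
$z_i\in\{0,1\}$, and $\bar x$ is nearest to $\bar\xi$. By (\ref{eq:DG}) and
(\ref{eq:near}),
$$
d_\tau(h(x),h(\bar x))\le ns+2Bm\le\frac{32Bn^2}m+n+2Bm .
$$
Since $m\le n$ and $B\ge1$, this is at most $35Bn^2/m$.
\end{IEEEproof}

\subsection{Bounds on distortion}\label{sec:dist}
\begin{IEEEproof}[Proof of Theorem \ref{thm:dist}]
(a) The upper bound is (\ref{eq:lehmer}). For the lower bound we may assume
that $n>500$. Apply Lemma \ref{lem:BU} to an encoder $h$ of $G_n$, with $B=B(h)$ and
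$m=\lfloor n/3\rfloor$. Here $\ell_i=i$, so
$\|x-\bar x\|\ge1+2+\dots+(n-1-m)$. Therefore
$$
\Delta(h)\ge\frac{m\binom{n-m}2}{35n^2}
\ge\frac{2n}{945}\Big(1-\frac2n\Big)^2>\frac n{500}.
$$

(b) For $k=1$ the lower bound follows from $\Delta\ge1$. For $k\ge2$ take
$m=\lfloor k/2\rfloor\ge k/3$ in the lemma. Then
$\|x-\bar x\|\ge k(L-1)/2\ge kL/4$, and so $\Delta(h)\ge k^2L/(420n^2)$.

For the upper bound suppose first that $n<90k$. Split the coordinates into
$\max\{1,\lfloor k/L\rfloor\}$ groups of size less than $2L$, and store each
group in a marker block with $L-1$ markers. This takes at most
$k+\max\{k,L\}\le n$ cells. The distortion is at most $2L=O(k^2L/n^2)$.

Now let $n\ge90k$. Put
$$
w=\Big\lfloor\frac n{15k}\Big\rfloor\ge6,\quad
j=\lceil L^{1/w}\rceil,\quad \nu=\Big\lceil\frac L{jw^2}\Big\rceil .
$$
We have $L\le\frac{15}2(w+1)k\le(2k)^w$, so $2\le j\le2k$. Split the coordinates into
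$\lceil k/j\rceil$ groups of size at most $j$. Each group is stored twice.

The first copy records $z_i=\lfloor x_i/\nu\rfloor<jw^2$ in a single marker block
with $jw+w-1$ markers. Coordinate $i$ has movers numbered $r=0,\dots,w-1$, and mover
$r$ is put in gap
$$
r+\min\{jw,\max\{0,z_i-rjw\}\}.
$$
When $z_i$ increases by one, exactly one mover advances by one gap. So this
copy contributes at least $\sum_i|z_i-z'_i|$, summed over the group, to the
distance between the images of $x$ and $x'$. At most one mover of coordinate $i$
is strictly between its first and last gaps, and its other movers lie in distinct
gaps. Hence a gap holds at most $2j$ movers, and a step costs at most $4j$.

For the second copy, represent $x_i$ by the $x_i$th point of a Hamiltonian path in
$Q_j^w$. For each of the $w$ digit positions use a marker block with
$j-1$ markers and one mover per coordinate. A step costs at most $j$,
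and every $i$ with $x_i\ne x'_i$ contributes at least 1 to the distance.

Altogether we use at most $5jw\lceil k/j\rceil\le5w(k+j)\le n$ cells. The
cost is at most $5j$. Since $|x_i-x'_i|\le\nu(|z_i-z'_i|+1)$, the images of $x,x'$
are at distance at least $\|x-x'\|/\nu$. Thus the distortion is at most
$5j\nu\le5j+5L/w^2$. If $L\le2^w$, then $j=2$. Otherwise $w<\log L$ and
$j\le2\sqrt L=O(L/w^2)$. As $w\ge n/(30k)$, the bound follows.
\end{IEEEproof}

\subsection{A lower bound on the update cost}\label{sec:cost}
A single pair of distant vectors with close images does not contradict
injectivity. However, Lemma \ref{lem:BU} supplies such a pair in every
sub-box, and we can count these pairs.

\begin{proposition}\label{prop:cost}
Let $Q$ be a box of dimension $k\le n$ with sides at most $L$, and $|Q|\ge2$.
Every encoder $h:Q\to\FS_n$ satisfies
$$
B(h)\ge\frac{|Q|^{1/n}}{1200\log L}.
$$
\end{proposition}
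\begin{IEEEproof}
Let $B=B(h)$. Since $B\ge1$ and $|Q|^{1/n}\le n$, we may assume that $\log L\le n$.
Put $m=\lceil n/\log L\rceil\le n$, so that $L^m\le4^n$. If $m\ge k$, then
$|Q|\le4^n$ and there is nothing to prove. Let $m<k$ and
$\rho=35Bn\log L$.

Given $(u,v)\in Q^2$, apply Lemma \ref{lem:BU} to the sub-box with opposite
corners $u$ and $v$. We obtain $x,y\in Q$ and $I\subset[k]$, $|I|\le m$, such that
$$
x+y=u+v,\qquad d_\tau(h(x),h(y))\le\rho,
$$
and $x_i\in\{u_i,v_i\}$ for all $i\notin I$.

Since $h$ is injective, there are at most $|Q|V(\rho)$ possible pairs $(x,y)$.
To recover $(u,v)$ from $(x,y)$ it suffices to know, for each $i$, which of the
cases $i\in I$, $u_i=x_i$, $v_i=x_i$ occurs, together with the values $u_i$ for
$i\in I$. Therefore
$$
|Q|^2\le|Q|\,V(\rho)\,3^kL^m .
$$
By (\ref{eq:vol}), $V(\rho)\le(36eB\log L)^n$. Thus
$|Q|^{1/n}\le432eB\log L$, and $432e<1200$.
\end{IEEEproof}

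This proves the lower bound in Theorem \ref{thm:cost}. It also shows that
every bijection $G_n\to\FS_n$ has cost $\Omega(n/\log n)$.

{\em Remark.} The bound is a worst-case phenomenon. For a uniformly random
inversion vector, a step in coordinate $i$ exchanges two cells, and each of the
$n-i-1$ later cells lies between them with probability $1/(i+2)$. The
cost of a step in a random coordinate is therefore only $O(\log n)$ on average.

\subsection{Capacity under a constraint on the update cost}
Following \cite{BM}, define the rate of an encoder $Q\to\FS_n$ as
$\log|Q|/\log n!$.

\begin{corollary}
Fix $0\le\kappa\le1$ and $\beta>0$. Let $1\le k\le n$, $k=n^{\kappa+o(1)}$, and
$B=n^{\beta+o(1)}$. As $n\to\infty$, the largest rate, over all $L$, of an encoder
$Q_L^k\to\FS_n$ of cost at most $B$ tends to
$$
\min\{1,\,1-\kappa+\beta\}.
$$
\end{corollary}
\begin{IEEEproof}
With $S=L^{k/n}\le n$, the rate is $(1+o(1))\log S/\log n$, and
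$\log L=(n/k)\log S$. Proposition \ref{prop:cost} gives
$S\le1200B(n/k)\log n$, which is the required upper bound. Conversely, fix
$0<R<\min\{1,1-\kappa+\beta\}$ and let $L=\lceil n^{Rn/k}\rceil$. Then
$n^R\le S\le2n^R$. For large $n$, Theorem \ref{thm:cost} gives an encoder of cost
at most $n^{R+\kappa-1+o(1)}+O(\log^3n)\le B$.
\end{IEEEproof}

\section{Construction of encoders with low update cost}\label{sec:constr}
The proof of Proposition \ref{prop:cost} suggests that in a good encoder the
coarse positions of the cells should be controlled by a small number of long
coordinates. We first build such an encoder on a small set of cells. Its steps
are exchanges of distant cells, which we then carry out slowly. Finally we
interleave many copies and adjust the shape of the box.

\subsection{Slow exchanges}
Let $g$ be a sufficiently large integer. Let $T=2^t$ be the power of 2
with $\log g\le T<2\log g$, and put $K=gT$.

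\begin{lemma}\label{lem:base}
There exist a box $J$ of dimension $m\le2T^2$, with sides at most $4^g$ and
$|J|\ge(K/3)^K$, an encoder $Y:J\to\FS_K$, and intervals
$I_1,\dots,I_m\subset[K]$ such that

(i) a step in coordinate $i$ exchanges two cells whose ranks lie in $I_i$;

(ii) every rank belongs to $I_i$ for fewer than $2T$ indices $i$.
\end{lemma}
\begin{IEEEproof}
For $0\le j\le t$, divide $[K]$ into consecutive intervals of length $2^jg$, called
intervals of level $j$. We take
$$
Y=\pi_0\circ\pi_1\circ\dots\circ\pi_t ,
$$
where $\pi_t$ acts first and $\pi_j$ preserves every interval of level $j$.

On each interval $E$ of level 0, let $\pi_0$ be the permutation with a given
inversion vector in $G_g$. Split its coordinates into $T$ batches of size at most
$\lceil g/T\rceil$ and merge each batch. This gives $T$ coordinates of side at most
$g^{g/T+1}\le4^g$. Their interval $I_i$ is $E$.

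For an interval $I$ of level $j\ge1$, match the $2^{j-1}$ level-0 intervals in its
lower half with those in its upper half. Consider a matched pair $E,E'$. By the
revolving door Gray code \cite{Sav}, all the $g$-subsets of $E\cup E'$ can be
listed as $A_0,A_1,\dots$ so that consecutive sets differ by the replacement of one
element. Choose a permutation $\omega_0$ of $E\cup E'$ with $\omega_0(A_0)=E$. Put
$\omega_{u+1}=\omega_u\circ(a\;a')$, where $A_u\triangle A_{u+1}=\{a,a'\}$. Then
$\omega_u(A_u)=E$ for all $u$. The pair $E,E'$ receives one coordinate $u$ of side
$\binom{2g}g$, and $\pi_j$ acts on $E\cup E'$ as $\omega_u$. The interval $I_i$ of this
coordinate is $I$.

A step in a coordinate $i$ of level $j$ changes $\pi_j$ by a transposition within
$I_i$, and $\pi_0,\dots,\pi_{j-1}$ preserve $I_i$. This proves (i). Each rank lies in $I_i$ for
$T+\sum_{j=1}^t2^{j-1}=2T-1$ indices, which proves (ii). The dimension is
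$m=T^2+tT/2$.

To see that $Y$ is injective, suppose that $\pi_t,\dots,\pi_{j+1}$ have been
recovered, $j\ge1$. Then $\pi_0\circ\dots\circ\pi_j$ is known. It sends every element to
the same interval of level $j-1$ as $\pi_j$ does. This determines all the sets
$A_u$ of level $j$, and hence $\pi_j$. At the end we obtain $\pi_0$. Finally,
\begin{align*}
|J|&=(g!)^T\binom{2g}g^{tT/2}\\
&\ge(K/e)^K(2g+1)^{-tT/2}\ge(K/3)^K
\end{align*}
for large $g$.
\end{IEEEproof}

We now subdivide $J$, interpolate $Y$ linearly on the standard (Freudenthal)
triangulation, and sort the interpolated ranks. Property (ii) prevents the cells
in transit from piling up.

\begin{lemma}\label{lem:slow}
There exist a box $J'$ of dimension $m$, with sides at most $8^g$ and
$|J'|\ge(K/3)^K$, and a map $\Gamma:J'\to\FS_K$ of cost at most $17T$, under which
every permutation has at most $F=K^{5m}$ preimages.
\end{lemma}
\begin{IEEEproof}
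If $J=\prod_i\{0,\dots,\ell_i\}$, let $J'=\prod_i\{0,\dots,K\ell_i\}$. Its sides
are at most $K4^g\le8^g$. For $x\in J'$, $0\le\theta<K$, and $a\in[K]$ put
$$
x^{(\theta)}=\Big(\Big\lfloor\frac{x_i+\theta}K\Big\rfloor\Big)_i\in J,\quad
y_a=\frac1K\sum_{\theta=0}^{K-1}Y(x^{(\theta)})(a).
$$
Let $\Gamma(x)$ rank the cells according to $y_a$, breaking ties by index.

The points $x^{(0)},\dots,x^{(K-1)}$ lie on a path in $J$ that makes at most one
step in each coordinate. Call a cell {\em active} if it takes part in one of
the exchanges along this path. There are at most $2m$ active cells. For the
other cells the numbers $y_a=Y(x^{(0)})(a)$ are distinct integers.

If $a$ is active, then $y_a$ lies between the least and the greatest of its ranks
along the path. So it lies between the ranks of $a$ just before and just after one of its
exchanges. If that exchange is made by coordinate $i$, then
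$\lfloor y_a\rfloor\in I_i$. Each exchange involves two cells, so by (ii), for every integer $r$,
\begin{equation}\label{eq:density}
|\{a:\lfloor y_a\rfloor=r\}|\le2(2T-1)+1<4T .
\end{equation}

A step in $x$ changes exactly one of the points $x^{(\theta)}$, and changes it by a
step. Thus it alters only two of the numbers $y_a$, each by less than 1. By
(\ref{eq:density}), each of these two cells passes fewer than $8T$ of the remaining
cells. The cost is at most $16T+1\le17T$.

The permutations $\Gamma(x)$ and $Y(x^{(0)})$ order the inactive cells in the same
way. Hence $Y(x^{(0)})$ is determined by $\Gamma(x)$ and a list of $2m$ cells that
includes all the active ones, together with their ranks in $Y(x^{(0)})$. There are at most
$K^{4m}$ such lists. In turn, $x$ is determined by $Y(x^{(0)})$ and the $m$ residues
$x_i\bmod K$.
\end{IEEEproof}

Note that $\log F=O(\log^3g)$, so little information is lost.

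\subsection{Interleaving and reshaping}
\begin{proposition}\label{prop:block}
Let $b$ be sufficiently large and let $g$ be an integer with
$\frac14\log b\le g\le b/\log^3b$. There exist a box $P$ of dimension at most $2b$,
with sides at most $\max\{8^g,b/\log b\}$ and $|P|\ge(b/72)^b$, and an encoder
$P\to\FS_b$ of cost $O(b/g)$.
\end{proposition}
\begin{IEEEproof}
For large $b$ we have $m\le K$ and $2\log b\le K\le b/\log b$. Put
$$
p=\Big\lfloor\frac{b-b/\log b}K\Big\rfloor,\qquad P=(J')^p\times(G_p)^K .
$$
The bounds on the dimension and the sides are immediate. Since
$pK\ge b-2b/\log b\ge b/2$ and $p!\ge(p/3)^p$,
$$
|P|\ge(pK/9)^{pK}\ge(b/18)^{b-2b/\log b}\ge(b/72)^b .
$$

A point of $P$ consists of vectors $x^1,\dots,x^p\in J'$ and the inversion vectors
of permutations $\lambda_1,\dots,\lambda_K\in\FS_p$. Label $pK$ of the cells by pairs
$(\gamma,a)\in[p]\times[K]$, and give cell $(\gamma,a)$ the rank
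$$
(r-1)p+\lambda_r(\gamma),\qquad\text{where } r=\Gamma(x^\gamma)(a).
$$
This is a permutation, and it determines all the $\Gamma(x^\gamma)$ and $\lambda_r$.
A step in the inversion vector of $\lambda_r$ exchanges two ranks less than $p$ apart,
and costs less than $2p$. An exchange of adjacent ranks in $\Gamma(x^\gamma)$ exchanges two ranks
less than $2p$ apart. So a step in $x^\gamma$ costs less than $17T\cdot4p\le68b/g$.

To obtain an injective map we also store, for each $\gamma$, a {\em tag} in
$\{0,\dots,F-1\}$: the number of $x^\gamma$ in a fixed list of the preimages of
$\Gamma(x^\gamma)$. A step changes at most one tag, in an arbitrary way. At least
$b/\log b$ cells remain for the tags.

If $g\le\log^4b$, then $\log F=O((\log\log b)^3)$, so $F\le b/K$ for large $b$. Store
the tags in one marker block with $p$ movers and $F-1$ markers. It has at most
$2b/K\le b/\log b$ cells. A change of a tag moves one cell within this block and
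costs at most $2b/K$.

If $g>\log^4b$, write the tags in binary and store each bit in a block of two
cells. This takes $2p\lceil\log F\rceil=O(b/(T\log b))$ cells, which is at most
$b/\log b$ for large $b$ because $T\to\infty$. A change of a tag costs at most
$\lceil\log F\rceil=O(\log^3b)=O(b/g)$.
\end{IEEEproof}

It remains to fit a cube into a box with unequal sides. Embeddings between
meshes of different shapes are a classical subject \cite{AR,MT}. We need a
bound that does not depend on the dimension, and give a direct proof.

\begin{lemma}\label{lem:shape}
Let $L\ge2$, and let $P$ be a box of dimension $r$ with sides at most $L$ and
$|P|\ge2^r(2L)^k$. There is an injective map $Q_L^k\to P$ that sends points
at distance 1 to points at distance at most 6.
\end{lemma}
\begin{IEEEproof}
Let $\alpha=\lceil\log L\rceil$ and view $x_1,\dots,x_k$ as $\alpha$-bit integers.
Rounding the sides of $P$ down to powers of 2 leaves at least $2^{\alpha k}$ points.
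By shrinking further and deleting trivial coordinates, we may assume that the
sides are $2^{e_j}$, where $1\le e_j\le\alpha$ and $\sum_je_j=\alpha k$. As long as two of the
$e_j$ are at most $\alpha/2$, merge the two coordinates. We may thus assume that
$e_j>\alpha/2$ for every $j$ except possibly the last.

The cyclic order $0,2,4,\dots,5,3,1$ embeds a cycle in the path of the same size
with neighbors at distance at most 2. So it suffices to find an injective map
$x\mapsto(w_j)\in\prod_j\integers_{2^{e_j}}$ under which a step changes at most three
of the $w_j$, each by $\pm1$.

Given $j$, write $e_1+\dots+e_{j-1}=(i-1)\alpha+v$ with $0\le v<\alpha$, and define,
modulo $2^{e_j}$,
$$
w_j=\begin{cases}
\lfloor x_i/2^v\rfloor&\text{if }v+e_j\le\alpha,\\
\lfloor x_i/2^{\alpha-e_j}\rfloor+x_{i+1}&\text{if }v+e_j>\alpha .
\end{cases}
$$
Divide $[0,\alpha k)$ into consecutive pieces of lengths $e_1,e_2,\dots$. Then $x_i$
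occurs in $w_j$ only if the $j$th piece meets $[(i-1)\alpha,i\alpha)$. At most three
pieces do so, which gives the required bound for a step.

To recover $x$, first read the $w_j$ in increasing order of $j$. We claim that
on reaching $w_j$ we know the $v$ lowest bits of $x_i$. In the first case $w_j$ gives
the next $e_j$ bits. In the second case we know the $v+e_j-\alpha$ lowest bits of
$\lfloor x_i/2^{\alpha-e_j}\rfloor$, so $w_j$ gives the same number of lowest bits of
$x_{i+1}$. This proves the claim by induction. After this pass we know every $x_i$ for
which the second case does not occur, and in particular $x_k$.

Now proceed in decreasing order of $i$. If the second case occurs for $x_i$, then
$w_j-x_{i+1}$ gives the $e_j$ highest bits of $x_i$. Together with its $v>\alpha-e_j$
lowest bits, they determine $x_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:cost}]
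Let $S_0$ be a large constant and $c=1/(1154S_0)$. Suppose first that
$S_0\le S\le n/577$. Divide the $n$ cells into blocks whose sizes $b$ satisfy
$576S\le b\le1154S$. For each block take
$$
g=\big\lfloor\min\{\tfrac13\log L,\;b/\log^3b\}\big\rfloor .
$$
We have $L\ge S\ge b/1154$. If $S_0$ is large enough, it follows that
$g\ge\frac14\log b$ and $\max\{8^g,b/\log b\}\le L$.

Apply Proposition \ref{prop:block} to every block. The product of the resulting
boxes has dimension $r\le2n$, sides at most $L$, and at least
$$
(8S)^n=8^nL^k\ge2^r(2L)^k
$$
points. It has an encoder in $\FS_n$ of cost $O(S/\log L+\log^3S)$. By Lemma
\ref{lem:shape}, so does $Q_L^k$.

If $S<S_0$, enlarge $L$ to $\lceil S_0^{n/k}\rceil$. The new value of $S$ lies in
$[S_0,2S_0]$. The assumption $S\le cn$ implies that $n\ge1/c$, that is, $2S_0\le n/577$. So the
previous case applies and gives an encoder of cost $O(1)$, which we restrict to
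the original box.
\end{IEEEproof}

We conclude by returning to the box of inversion vectors. Let
$n'=n+\lceil C'n/\log n\rceil$, where $C'=2\log(1/c)$. For large $n$ we have
$n^{n/n'}\le cn$ and $(n!)^{1/n'}=\Omega(n)$. Since $G_n$ is a sub-box of $Q_n^n$,
Theorem \ref{thm:cost} and Proposition \ref{prop:cost} give
$$
B_{n'}(G_n)=\Theta(n/\log n).
$$
With no spare cells at all we have determined the order of the least distortion, but
for the least cost we only know that it lies between $\Omega(n/\log n)$ and $2n-3$.

\end{document}
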